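\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{The scope of first-order SDSOS-convexity and of exact SOCP relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23; 90C25; 90C22; 11H55}
\keywords{Second-order cone programming; first-order SDSOS-convexity; sums of binomial squares; finite convergence; Voronoi vectors.}

\begin{document}

\begin{abstract}
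In this paper, we ask which convex programs are solved exactly by second-order cone programming (SOCP) relaxations built on SDSOS polynomials. We show that the first-order SDSOS-convex polynomials are just the affine functions plus nonnegative combinations of even powers of single variables, and that their semi-algebraic extension (Yang et al., arXiv:2509.07418) contains no nonseparable polynomial. We then allow the standard multiplier $(1+\|x\|^2)^r$ and, under a coercivity assumption, find the limit of the resulting bounds in closed form. At a regular minimizer, the speed of convergence is decided by an inequality between the Hessian and the shortest vectors in the classes of $\Z^n/2\Z^n$. The error has exact order $1/r$ if the inequality fails, and is exponentially small if it holds strictly. A second explicit test separates exponential from finite convergence. Finally, we obtain exact SOCP relaxations for a class of nonseparable convex semi-algebraic programs. In degree four, this class of data is the largest possible up to boundary cases.
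\end{abstract}

\maketitle

\section{Introduction}\label{sect:1}

Consider the convex program
\begin{equation}\label{P}
f_*:=\min_{x\in\R^n}\{f_0(x)\colon f_i(x)\le 0,\ i=1,\dots,m\},\qquad f_i:=\max_{\varphi\in\Omega_i}\varphi, \tag{P}
\end{equation}
where each $\Omega_i$ is a compact convex set of convex polynomials of degree at most $2d$. If these polynomials are SOS-convex \cite{HN} and the sets $\Omega_i$ are semidefinite representable, then one semidefinite program solves \eqref{P} under strict feasibility conditions \cite{Chieu}.

Large semidefinite programs are expensive. Ahmadi and Majumdar \cite{AM} therefore proposed to work with scaled diagonally dominant sums of squares (SDSOS), that is, sums of squares of binomials, which lead to second-order cone programs (SOCP). Chuong, Jeyakumar and Li \cite{CJL} introduced the matching notion of a \emph{first-order SDSOS-convex polynomial}. Recently, Yang, Jiao and Lee \cite{YJL} passed to maxima of such polynomials, called \emph{first-order SDSOS-convex semi-algebraic functions}, and showed that for these data a single SOCP solves \eqref{P} under a constraint qualification.

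\subsection{Motivations}
These results give a sufficient condition for exactness. They leave open which functions satisfy it, and how far it is from being necessary. We ask:
\begin{quote}
\emph{For which convex data is the relaxation of \cite{YJL} exact, and what is gained by multiplying its certificate by $(1+\|x\|^2)^r$?}
\end{quote}
This multiplier is the standard way of strengthening an SDSOS constraint \cite{AM}, and the relaxation remains an SOCP. Through the Lagrangian, the question leads to the bounds
\begin{equation}\label{gamma}
\gamma_r(f):=\sup\{\gamma\colon (1+\|x\|^2)^r(f-\gamma)\text{ is SDSOS}\},\qquad r=0,1,2,\dots
\end{equation}

The closest earlier results that we know of concern two special cases. If a positive definite form is even in each variable, then P\'olya's theorem makes it SDSOS after multiplication \cite{AM}, and P\'olya-type bounds have error $O(1/r)$ \cite{dKLP,PR}. For quadratic forms, multipliers gain nothing: after the examples of \cite{AM,Josz}, this was proved by Gouveia, Kova\v{c}ec and Saee \cite{GKS}. We are not aware of a formula for $\lim_r\gamma_r(f)$ in general, or of a counterpart of Nie's finite convergence theorem for sums of squares \cite{Nie}. The bounded degree hierarchies of \cite{CJL,YJL2} are different schemes and are not considered here.

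\subsection{Contributions}
Our results are the following.
\begin{itemize}
\item We list all first-order SDSOS-convex polynomials (Theorem~\ref{thm:class}). They are separable, and so is every polynomial in the semi-algebraic class. This corrects two examples in the literature (Remark~\ref{rem:correct}).
\item We compute $\lim_r\gamma_r(f)$ in every degree and without convexity (Theorem~\ref{thm:limit}).
\item We show that there are three regimes: error of exact order $1/r$, nonzero error of exponential order, and finite convergence. Under the regularity assumption (A2) below, explicit tests decide between them, apart from cases of equality (Theorems~\ref{thm:rate} and~\ref{thm:finite}). These are our main results. In contrast to the conditions of \cite{Nie}, the tests are arithmetic.
\item We extend the exact relaxation and the recovery of solutions in \cite{YJL} to nonseparable data (Theorem~\ref{thm:program}), and we prove converse statements (Theorem~\ref{thm:converse}).
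\end{itemize}

Section~\ref{sect:2} collects notation and three lemmas. Section~\ref{sect:3} contains the classification, Section~\ref{sect:4} the main results, and Section~\ref{sect:5} the applications to \eqref{P}. Section~\ref{sect:6} concludes.

\section{Notation and preliminaries}\label{sect:2}

Products, quotients, squares, roots, exponentials and logarithms of vectors are taken entrywise; thus $x^2=(x_1^2,\dots,x_n^2)$. As usual, $x^\alpha=\prod_i x_i^{\alpha_i}$, $\alpha!=\prod_i\alpha_i!$ and $|\alpha|=\sum_i\alpha_i$. We write $\delta=\delta^+-\delta^-$ for the splitting of a vector into positive and negative parts, and $A[\delta]:=\delta^TA\delta$. Congruences of integer vectors are modulo $2$. A function is \emph{separable} if it is a sum of functions of single variables. We put $\theta:=1+\|x\|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $r$.

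A \emph{binomial} is a polynomial with at most two terms, and a polynomial is \emph{SDSOS} if it is a sum of squares of binomials. In each degree these polynomials form a closed cone, because the squares of the binomials of norm one form a compact set whose convex hull misses $0$. Multiplication by $\theta$ preserves the SDSOS property, so $\gamma_r(f)$ is nondecreasing in $r$.

\begin{definition}[\cite{CJL,YJL}]
A polynomial $f$ is \emph{first-order SDSOS-convex} if
\[
h_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle
\]
is SDSOS in $(x,y)$. A function is \emph{first-order SDSOS-convex semi-algebraic} if it equals $\max_{\varphi\in\Omega}\varphi$, where $\Omega$ is a nonempty compact second-order cone representable set of first-order SDSOS-convex polynomials of bounded degree.
\end{definition}

\begin{definition}[parity minorant]
For a $0/1$ vector $\chi$, let $f_{[\chi]}$ be the sum of the terms of $f$ whose exponent is congruent to $\chi$. The \emph{parity minorant} of $f$ is
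\[
\widehat f(x):=f_{[0]}(x)-\sum_{\chi\ne0}|f_{[\chi]}(x)|.
\]
\end{definition}

For quadratic forms, this function appears in \cite{GKS}. It is even in each variable and satisfies $\widehat f\le f$, $\widehat{f+g}\ge\widehat f+\widehat g$ and $\widehat{\theta f}=\theta\widehat f$. If $B=ax^\alpha+bx^\beta$, then $\widehat{B^2}$ is either $B^2$ or $(|ax^\alpha|-|bx^\beta|)^2$. Hence every polynomial $f$ satisfies
\begin{equation}\label{upper}
\gamma_r(f)\le\inf\widehat f\qquad\text{for all }r.
\end{equation}

We shall often homogenize. Let $X=(X_0,\dots,X_n)$, $u:=X^2$ and $\Theta:=u_0+\dots+u_n$. Let $\Delta$ be the simplex $\{u\ge0\colon\Theta=1\}$, with relative interior $\Delta^\circ$. A polynomial of degree at most $2N$ is SDSOS if and only if its homogenization of degree $2N$ is a sum of squares of homogeneous binomials. When used with $X$, a vector $\chi\in\{0,1\}^n$ receives the zeroth entry in $\{0,1\}$ that makes $|\chi|$ even, and $\delta\in\Z^n$ receives the zeroth entry $-\sum_{i\geq1}\delta_i$. This respects congruences. For each $\chi\ne0$ we fix a vector $\delta_\chi\equiv\chi$ whose $n+1$ entries lie in $\{0,\pm1\}$ and sum to zero.

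\begin{lemma}[P\'olya; see \cite{PR}]\label{lem:polya}
If a form $q(u)$ is positive on $\Delta$, then $\Theta^rq$ has nonnegative coefficients for large $r$. Consequently, suppose that a form $g(X)$ of even degree agrees on the unit sphere with a finite sum $\sum_kq_k(u)B_k^2$, where the $B_k$ are homogeneous binomials and the polynomials $q_k$ are positive on $\Delta$. Then $\Theta^rg$ is SDSOS for large $r$.
\end{lemma}

The second statement follows from the first by homogenizing with powers of $\Theta$.

The next lemma adapts the coefficient computation behind P\'olya's theorem to forms with odd terms. Let $p$ be a form of degree $2N$. For $\alpha=\chi+2\beta\in\N^{n+1}$ with $|\alpha|=2N$, put
\[
\omega_\alpha:=\frac{N!}{\sqrt{\beta!\,(\beta+\chi)!}},\qquad [p]_\alpha:=\frac{\text{coefficient of }X^\alpha\text{ in }p}{\omega_\alpha}.
\]
Set $[p]_\alpha:=0$ if $\alpha$ has a negative entry. For $\alpha\equiv0$, define
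\[
S_\alpha(p):=[p]_\alpha-\frac12\sum_{\chi\ne0}\big(|[p]_{\alpha+\delta_\chi}|+|[p]_{\alpha-\delta_\chi}|\big).
\]

\begin{lemma}\label{lem:dd}
{\rm(i)} If $S_\alpha(p)\ge0$ for all exponents $\alpha\equiv0$, then $p$ is SDSOS.

{\rm(ii)} Let $g$ be a fixed form of degree $2k$, and write $z:=\alpha/(2N)\in\Delta$. Uniformly in $\alpha$,
\begin{align*}
[\Theta^{N-k}g]_\alpha&=g_{[\chi]}(\sqrt z)+O(N^{-1/2})&&\text{if }\alpha\equiv\chi,\\
S_\alpha(\Theta^{N-k}g)&\ge\widehat g(\sqrt z)-O(N^{-1/2})&&\text{if }\alpha\equiv0.
\end{align*}
Both errors are $O(N^{-1})$ when $z$ stays in a compact subset of $\Delta^\circ$.
\end{lemma}

\begin{proof}
(i) Let $\alpha=\chi+2\beta$ with $\chi\ne0$, and put $\delta=\delta_\chi$. Then $\alpha\pm\delta=2(\beta+\delta^\pm)$ and $\omega_{\alpha+\delta}\,\omega_{\alpha-\delta}=\omega_\alpha^2$. Therefore
\[
[p]_\alpha\omega_\alpha X^\alpha+\tfrac12|[p]_\alpha|\big(\omega_{\alpha+\delta}X^{\alpha+\delta}+\omega_{\alpha-\delta}X^{\alpha-\delta}\big)
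\]
is the square of a binomial. Subtracting all these squares from $p$ leaves $\sum_{\alpha\equiv0}S_\alpha(p)\omega_\alpha X^\alpha$, which is a sum of squares of monomials.

(ii) For the first estimate we may take $g=X^{\chi+2\tau}$. With $\alpha=\chi+2\beta$ and falling factorials $(a)_j=a(a-1)\cdots(a-j+1)$, the multinomial theorem gives
\[
[\Theta^{N-k}g]_\alpha=\frac1{(N)_k}\prod_{i=0}^n(\beta_i)_{\tau_i}(\beta_i+1)^{\chi_i/2}.
\]
Here $k=|\tau|+|\chi|/2$ and $\beta_i=Nz_i+O(1)$. The square root is H\"older continuous with exponent $1/2$, and Lipschitz away from $0$. This proves the first estimate. The second follows by applying the first to $\alpha$ and to those vectors $\alpha\pm\delta_\chi$ that have no negative entry.
\end{proof}

The last lemma is a local-global statement in the spirit of \cite{BSS}. Its proof absorbs higher order terms into the generators of an ideal, a device also used in \cite[Lemma~3.12]{Sch}.

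\begin{lemma}\label{lem:even}
Let $v\in\Delta$ and $J:=\{j\colon v_j=0\}$. Let $R(u)$ be a polynomial with $R(v)=0$ and
\[
R(u)\ge c\Big(\|u-v\|^2+\sum_{j\in J}u_j\Big)\qquad\text{for }u\in\Delta\text{ near }v.
\]
Then $R=\sum_kq_kP_k$ on $\Delta$, where the $q_k$ and $P_k$ are polynomials in $u$, each $P_k$ is the square of a homogeneous binomial in $X$, and $q_k(v)>0$. If moreover $R>0$ on $\Delta\setminus\{v\}$, then the $q_k$ can be chosen positive on $\Delta$.
\end{lemma}

\begin{proof}
Fix $l\notin J$, and put $t_i:=u_i/v_i-u_l/v_l$ for $i\notin J\cup\{l\}$. The $t_i$ and the $u_j$, $j\in J$, are affine coordinates on the hyperplane $\Theta=1$, with origin $v$. In the polynomial ring of this hyperplane, let $\mathfrak m$ be the ideal of $v$. Let $I$ be the ideal generated by the products $t_it_{i'}$ and the $u_j$, $j\in J$. It is also generated by the binomial squares
\begin{equation}\label{gens}
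u_j\ (j\in J),\qquad t_i^2,\qquad (t_i-t_{i'})^2.
\end{equation}
By hypothesis, $R$ is congruent to $M[t]+\sum_{j\in J}a_ju_j$ modulo $\mathfrak mI$, with $M\succ0$ and $a_j>0$.

Let $\zeta$ be an integer vector indexed like $t$, and extend it by $\zeta_l:=-\sum_{i\ne l}\zeta_i$. Then
\begin{equation}\label{zeta}
\big((u/v)^{\zeta^+}-(u/v)^{\zeta^-}\big)^2
\end{equation}
lies in $I$ and is congruent to $\langle\zeta,t\rangle^2$ modulo $\mathfrak mI$. The convex cone generated by the forms $\langle\zeta,t\rangle^2$ is dense in the cone of positive semidefinite forms, so it contains all positive definite ones. First subtract from $R$ a small positive multiple of the sum of the generators \eqref{gens}, and then apply this fact. We obtain polynomials $P_k$ of the types \eqref{gens} and \eqref{zeta}, including all of \eqref{gens}, and constants $\lambda_k>0$ with $R-\sum_k\lambda_kP_k\in\mathfrak mI$. Hence $R=\sum_kq_kP_k$ with $q_k\in\lambda_k+\mathfrak m$.

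Now let $R>0$ on $\Delta\setminus\{v\}$. The sum $P:=\sum_kP_k$ is also positive there. For any function $\psi$, the coefficients $q_k':=(1-\psi P)q_k+\psi R$ satisfy $\sum_kq_k'P_k=R$. Choose a continuous $\rho\colon\Delta\to[0,1]$ that vanishes near $v$ and equals $1$ wherever some $q_k\le0$. For the continuous function $\psi=\rho/P$ we get $q_k'=(1-\rho)q_k+\rho R/P>0$ on $\Delta$. The $q_k'$ stay positive when $\psi$ is replaced by a uniformly close polynomial.
\end{proof}

\section{First-order SDSOS-convex functions}\label{sect:3}

In this section, we identify the data covered by \cite{CJL,YJL}.

\begin{theorem}\label{thm:class}
A polynomial $f$ is first-order SDSOS-convex if and only if
\[
f(x)=\ell(x)+\sum_{i=1}^n\sum_{k\ge1}a_{ik}x_i^{2k},
\]
where $\ell$ is affine and all $a_{ik}\ge0$.
\end{theorem}

\begin{proof}
For $f=x^{2k}$ in one variable, we have the identity of Hurwitz type (cf.\ \cite{Rez})
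\[
h_f(x,y)=ky^{2k-2}(x-y)^2+(x^2-y^2)^2\sum_{j=0}^{k-2}(j+1)y^{2j}x^{2(k-2-j)}.
\]
This proves sufficiency.

Conversely, let $h_f=\sum_kB_k^2$ with binomials $B_k$. Since $h_f(x,x)=0$, each $B_k$ vanishes for $x=y$. So $B_k$ is a multiple of $x^\alpha y^\beta-x^{\alpha'}y^{\beta'}$ with $\alpha+\beta=\alpha'+\beta'$. Thus $B_k$ is homogeneous for the $\N^n$-grading in which $x_i$ and $y_i$ both have degree $e_i$, and every graded component of $h_f$ is nonnegative. These components are the polynomials $h_\varphi$, where $\varphi$ runs over the terms of $f$. Hence each term of $f$ is convex.

A convex term involving two variables vanishes on all coordinate axes. It is then nonpositive on $\R^n$, hence constant, hence zero. A nonzero term $ax_i^j$ with $j\ge2$ is convex only if $j$ is even and $a>0$.
\end{proof}

\begin{corollary}\label{cor:sep}
Let $f$ be first-order SDSOS-convex semi-algebraic. If $f$ is the sum of a polynomial $p$ and a separable function, then $p$ is separable. In particular, for $\mu\ge0$, the function $\|Mx-b\|^2+\mu\|x\|_1$ belongs to this class if and only if $M^TM$ is diagonal.
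\end{corollary}

\begin{proof}
Let $f=\max_{\varphi\in\Omega}\varphi$. By Theorem~\ref{thm:class},
\[
|f(x)-f(x-x_ie_i)|\le\max_{\varphi\in\Omega}|\varphi(x_ie_i)-\varphi(0)|<\infty.
\]
So the polynomial $p(x)-p(x-x_ie_i)$ is bounded whenever $x_i$ is fixed, and therefore depends on $x_i$ only. This holds for all $i$, so $p$ is separable. Conversely, if $M^TM$ is diagonal, take $\Omega=\{\|Mx-b\|^2+\mu\langle a,x\rangle\colon\|a\|_\infty\le1\}$.
\end{proof}

\begin{remark}\label{rem:correct}
Example~4.2(iii) of the preprint version of \cite{CJL} asserts that first-order SDSOS-convex (there: SOCP-convex) polynomials can be nonseparable. The abstract and Example~3.2(c) of \cite{YJL} assert that least squares functions are first-order SDSOS-convex semi-algebraic. By the results above, the first assertion is false, and the second holds only for matrices with orthogonal columns. Least squares problems do enter the framework of \cite{YJL} once the residuals are introduced as new variables.
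\end{remark}

\section{SOCP relaxations with multipliers}\label{sect:4}

In this section, $f$ is a polynomial of degree $2d\ge2$, not necessarily convex, and we study the bounds \eqref{gamma}. We assume throughout:
\begin{itemize}
\item[{\bf(A1)}] The parity minorant of the leading form of $f$ is positive on $\R^n\setminus\{0\}$.
\end{itemize}
Then $\widehat f$ is coercive. Put
\[
\gamma_\infty:=\min\widehat f,\qquad \eps_r:=\gamma_\infty-\gamma_r(f),\qquad N:=d+r.
\]
By \eqref{upper}, $\eps_r\ge0$. Let $g(X)$ be the homogenization of $f-\gamma_\infty$. We have $\eps_r\le\eps$ if and only if $\Theta^r(g+\eps u_0^d)$ is SDSOS.

We identify $x\in\R^n_+$ with the point $u=(1,x^2)/\theta(x)$ of $\Delta$. The continuous function $\widehat G(u):=\widehat g(\sqrt u)$ equals $u_0^d(\widehat f(x)-\gamma_\infty)\ge0$ at such points. By (A1), it is positive on the remaining face $u_0=0$.

\subsection{Computing the limit}

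\begin{theorem}\label{thm:limit}
Under {\rm(A1)}, we have $\lim_{r\to\infty}\gamma_r(f)=\min\widehat f$ and $\eps_r=O(r^{-1/2})$. If no minimizer of $\widehat f$ has a zero entry, then $\eps_r=O(r^{-1})$.
\end{theorem}

\begin{proof}
Choose a compact neighborhood $K$ in $\Delta$ of the zero set of $\widehat G$, on which $u_0>0$. In the second case choose $K\subset\Delta^\circ$. For $\alpha\equiv0$ and $z=\alpha/(2N)$, adding $\eps\Theta^ru_0^d$ to a form increases $S_\alpha$ by the nonnegative amount
\begin{equation}\label{gain}
\eps[\Theta^ru_0^d]_\alpha=\eps\,(z_0^d+o(1)).
\end{equation}
We apply Lemma~\ref{lem:dd}(ii) for large $N$. If $z\notin K$, then $\widehat G(z)\ge c$, so $S_\alpha(\Theta^rg)\ge0$. If $z\in K$, then $z_0\ge c$ and $S_\alpha(\Theta^rg)\ge-CN^{-1/2}$, or $\ge -CN^{-1}$ in the second case. By \eqref{gain}, an $\eps$ of this order makes all the $S_\alpha$ nonnegative. Lemma~\ref{lem:dd}(i) completes the proof.
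\end{proof}

\begin{remark}
Lemma~\ref{lem:dd} also shows that $\Theta^rg$ is SDSOS for large $r$ whenever a form $g$ has $\widehat g>0$ on the unit sphere. So the closure of the union of the cones of $r$-SDSOS forms of \cite{AM} is exactly $\{g\colon\widehat g\ge0\}$.
\end{remark}

\subsection{The rate of convergence}
From now on we also assume the following. Let $\cX:=\{\chi\ne0\colon f_{[\chi]}\ne0\}$.
\begin{itemize}
\item[{\bf(A2)}] The function $\widehat f$ has a unique minimizer $y$ in $\R^n_+$, all entries of $y$ are positive, and $f_{[\chi]}(y)\ne0$ for all $\chi\in\cX$.
\end{itemize}
Then $\widehat f$ is a polynomial near $y$. Put
\[
c_\chi:=|f_{[\chi]}(y)|,\qquad H:=\diag(y)\,\nabla^2\widehat f(y)\,\diag(y).
\]
For an $n\times n$ matrix $A\succeq0$, let
\[
\nu_A(\chi):=\inf\{A[\delta]\colon\delta\in\Z^n,\ \delta\equiv\chi\}.
\]
If $A\succ0$, the minimizers are the Voronoi vectors of the lattice with Gram matrix $A$, and the numbers $\nu_A(\chi)$ are its \emph{vonorms} \cite{CS}. Define
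\[
\kappa:=\inf\Big\{\operatorname{tr}(HA)-\sum_{\chi\in\cX}c_\chi\nu_A(\chi)\colon A\succeq0,\ \operatorname{tr}A=1\Big\}.
\]

\begin{theorem}[\textbf{Rate Theorem}]\label{thm:rate}
Suppose that {\rm(A1)} and {\rm(A2)} hold.
\begin{itemize}
\item[{\rm(i)}] If $\kappa<0$, then $c/r\le\eps_r\le C/r$ for all large $r$.
\item[{\rm(ii)}] If $\kappa>0$, then $\eps_r\le e^{-cr}$ for all large $r$.
\end{itemize}
\end{theorem}

Let $\sigma_\chi$ be the sign of $-f_{[\chi]}(y)$ for $\chi\in\cX$, and let $\sigma_\chi:=1$ for all other $\chi$, including $\chi=0$. Thus $\widehat f=\sum_\chi\sigma_\chi f_{[\chi]}$ near $y$. For an integer vector $\alpha$, the symbols $\sigma_\alpha$ and $\nu_A(\alpha)$ refer to the class of $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}{\rm(i)}]
The upper bound is in Theorem~\ref{thm:limit}. For the lower bound, choose $A\succeq0$ of trace one with $\operatorname{tr}(HA)-\sum_\chi c_\chi\nu_A(\chi)=-2a<0$.

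Write $\theta^r=\sum_\beta\lambda_\beta x^{2\beta}$, and let $\beta$ be random with probabilities $\lambda_\beta y^{2\beta}/\theta(y)^r$. Then $2\beta$ is a sum of $r$ independent vectors with values in $\{0,2e_1,\dots,2e_n\}$. Let $\bar\alpha$ be its mean, and put $Z:=2\beta-\bar\alpha$. Let $t:=\eta/r$ with $0<\eta\le1/(2n)$. Define a linear functional on polynomials by
\[
L(x^\alpha):=\sigma_\alpha y^\alpha\exp\Big(\frac t2\big(A[\alpha-\bar\alpha]+\nu_A(\alpha)\big)\Big).
\]
We have $\nu_A(\alpha+\alpha')\le A[\alpha-\alpha']$ and
\[
A[2\alpha-\bar\alpha]+A[2\alpha'-\bar\alpha]=2A[\alpha+\alpha'-\bar\alpha]+2A[\alpha-\alpha'].
\]
Hence $L(x^{\alpha+\alpha'})^2\le L(x^{2\alpha})L(x^{2\alpha'})$. Also $L(x^{2\alpha})>0$. So $L$ is nonnegative on SDSOS polynomials, and $\gamma_r(f)\le L(\theta^rf)/L(\theta^r)$.

Write $f=\sum_\alpha f_\alpha x^\alpha$. Expanding $A[\alpha+Z]$ gives
\[
\frac{L(\theta^rf)}{L(\theta^r)}=\frac{\mathbb E\big[e^{tA[Z]/2}\,\Psi(t,tAZ)\big]}{\mathbb E\big[e^{tA[Z]/2}\big]},\qquad
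\Psi(t,w):=\sum_\alpha\sigma_\alpha f_\alpha y^\alpha e^{\langle\alpha,w\rangle+\frac t2(A[\alpha]+\nu_A(\alpha))}.
\]
For small $w$ we have $\Psi(0,w)=\widehat f(ye^w)$. Thus $\Psi(0,0)=\gamma_\infty$, $\nabla_w\Psi(0,0)=0$ and $\sum_\alpha\sigma_\alpha f_\alpha y^\alpha\alpha\alpha^T=H$. Since $\sigma_\chi f_{[\chi]}(y)=-c_\chi$ for $\chi\in\cX$, it follows that $\partial_t\Psi(0,0)=-a$. The points $(t,tAZ)$ stay in a bounded set independent of $r$ and $\eta$. So Taylor's formula yields
\[
\Psi(t,tAZ)\le\gamma_\infty-at+Ct^2(1+\|Z\|^2).
\]
By Hoeffding's inequality, $\mathbb P(\|Z\|^2>\lambda r)\le2ne^{-\lambda/(2n)}$ for $\lambda>0$. As $0\le tA[Z]/2\le\|Z\|^2/(4nr)$, we obtain $\mathbb E[e^{tA[Z]/2}\|Z\|^2]\le Cr$ and $\mathbb E[e^{tA[Z]/2}]\ge1$. Therefore
\[
\gamma_r(f)\le\gamma_\infty-\frac{a\eta-C\eta^2}r,
\]
with $C$ independent of $\eta$. It remains to fix a small $\eta$.
\end{proof}

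For part (ii), we introduce the binomials that can occur in an exact certificate. Let $v\in\Delta^\circ$ be the point corresponding to $y$. It is the only zero of $\widehat G$. Write
\[
g=G_0(u)-\sum_{\chi\in\cX}\sigma_\chi X^\chi G_\chi(u),
\]
where $G_0$ and the $G_\chi$ are forms in $u$. Then $v^{\chi/2}G_\chi(v)=v_0^dc_\chi>0$. Put $s:=X/\sqrt v$. For any class $\chi$ and any $\delta\equiv\chi$, define
\[
B_\delta:=s^{\delta^+}-\sigma_\chi s^{\delta^-},\qquad D_\delta:=s^{2\delta^+}+s^{2\delta^-},\qquad T_\delta:=2s^{\delta^++\delta^-}/X^\chi.
\]
The binomial $B_\delta$ is homogeneous, $D_\delta$ and $T_\delta$ are polynomials in $u$, and
\[
B_\delta^2=D_\delta-\sigma_\chi X^\chi T_\delta.
\]
For $\delta=\delta_\chi$, the polynomial $T_\delta$ is a positive constant. On $\Delta$ we also put
\[
W_\delta:=D_\delta-u^{\chi/2}T_\delta=\big((u/v)^{\delta^+/2}-(u/v)^{\delta^-/2}\big)^2.
\]
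In the coordinates $w:=\log(x/y)\in\R^n$ on $\Delta^\circ$, we have $(u/v)^{\delta/2}=e^{\langle\delta,w\rangle}$. Hence
\begin{equation}\label{jets}
W_\delta=\langle\delta,w\rangle^2+O(\|w\|^3),\qquad \widehat G=\tfrac12v_0^dH[w]+O(\|w\|^3).
\end{equation}

Call a finite family $p$ of functions $p_\delta(u)$, with $\delta$ in the classes of $\cX$, a \emph{splitting} if
\begin{equation}\label{split}
\sum_{\delta\equiv\chi}p_\delta T_\delta=1\qquad\text{for all }\chi\in\cX.
\end{equation}
For a splitting, the odd terms cancel in $R_p:=g-\sum_{\chi\in\cX}G_\chi\sum_{\delta\equiv\chi}p_\delta B_\delta^2$, and we find
\begin{equation}\label{Rp}
\begin{aligned}
R_p&=G_0-\sum_{\chi\in\cX}G_\chi\sum_{\delta\equiv\chi}p_\delta D_\delta\\
&=\Big(G_0-\sum_{\chi\in\cX}u^{\chi/2}G_\chi\Big)-\sum_{\chi\in\cX}G_\chi\sum_{\delta\equiv\chi}p_\delta W_\delta.
\end{aligned}
\end{equation}
The expression in parentheses equals $\widehat G$ near $v$. In particular, $R_p(v)=0$.

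\begin{lemma}\label{lem:local}
We have $\kappa>0$ if and only if there are finitely supported probability vectors $(\pi_\delta)_{\delta\equiv\chi}$, one for each $\chi\in\cX$, such that
\begin{equation}\label{mix}
H-\sum_{\chi\in\cX}c_\chi\sum_{\delta\equiv\chi}\pi_\delta\,\delta\delta^T\succ0.
\end{equation}
In this case there is a polynomial splitting $p$ with all $p_\delta(v)>0$ and $R_p\ge c\|u-v\|^2$ near $v$ in $\Delta$.
\end{lemma}

\begin{proof}
The matrices on the left of \eqref{mix} form a convex set $\mathcal K$. For $A\succeq0$,
\[
\sup_{M\in\mathcal K}\operatorname{tr}(MA)=\operatorname{tr}(HA)-\sum_\chi c_\chi\nu_A(\chi).
\]
If $\mathcal K$ contains some $M\succ0$, then $\kappa\ge\lambda_{\min}(M)>0$. Otherwise $\mathcal K$ can be separated from the open cone of positive definite matrices. This gives a nonzero $A\succeq0$ for which the supremum is at most $0$, so $\kappa\le0$.

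Assume \eqref{mix}. After a small change of $\pi$, we have $\pi_{\delta_\chi}>0$ for all $\chi\in\cX$. For the other $\delta$ with $\pi_\delta>0$, let $p_\delta$ be the constant $\pi_\delta/T_\delta(v)$. Define the polynomials $p_{\delta_\chi}$ by \eqref{split}. Since $T_\delta(v)=2v^{-\chi/2}$, all members of the family satisfy $G_\chi(v)p_\delta(v)=\frac12v_0^dc_\chi\pi_\delta>0$. By \eqref{jets} and \eqref{Rp}, $R_p=\frac12v_0^dM[w]+O(\|w\|^3)$, where $M$ is the matrix in \eqref{mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}{\rm(ii)}]
By Lemma~\ref{lem:local} and the first part of Lemma~\ref{lem:even}, we have $g=\sum_kq_k(u)B_k^2$ on the unit sphere, with homogeneous binomials $B_k$ and $q_k(v)>0$. We may take the $q_k$ to be forms. For large $r$,
\begin{equation}\label{expand}
\Theta^rg=\sum_k\ \sum_{|\beta|=N-\deg B_k}q_{k,\beta}\,u^\beta B_k^2,
\end{equation}
where the $q_{k,\beta}$ are the coefficients of $q_k$ times a power of $\Theta$. By Lemma~\ref{lem:dd}(ii),
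\begin{equation}\label{qk}
q_{k,\beta}=\frac{|\beta|!}{\beta!}\big(q_k(\beta/|\beta|)+o(1)\big)
\end{equation}
uniformly in $\beta$. So there is $\rho\in(0,v_0/2)$ such that, for large $N$, we have $q_{k,\beta}\ge0$ whenever $\|\beta-Nv\|\le2\rho N$. We use \eqref{expand} near $Nv$ and Lemma~\ref{lem:dd}(i) elsewhere, with a slow transition between the two.

For $\eta\in(0,1]$ and $\beta\in\R^{n+1}$, put
\[
\psi(\beta):=\exp\big(-\eta\max\{0,\ 2\rho N-\|\beta-Nv\|\}\big),\qquad Q:=\sum_{k,\beta}\psi(\beta)q_{k,\beta}u^\beta B_k^2.
\]
Since $(1-\psi(\beta))q_{k,\beta}\ge0$ for all $k$ and $\beta$, the form $\Theta^rg-Q$ is SDSOS.

We now estimate $S_\alpha(Q)$, with constants independent of $\eta$. A summand of \eqref{expand} contributes to $X^\alpha$ only if $\|\beta-\alpha/2\|\le C$, and then $\psi(\beta)=\psi(\alpha/2)(1+O(\eta))$. Let $\bar B_k$ be $B_k$ with its coefficients replaced by their absolute values. By \eqref{qk}, the sum of the absolute values of all contributions to $X^\alpha$ is at most the coefficient of $X^\alpha$ in $C\sum_k\Theta^{N-\deg B_k}\bar B_k^2$. This is $O(\omega_\alpha)$ by Lemma~\ref{lem:dd}(ii). Therefore
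\[
[Q]_\alpha=\psi(\alpha/2)\big([\Theta^rg]_\alpha+O(\eta)\big).
\]
The weight $\psi(\alpha/2)$ also changes by a factor $1+O(\eta)$ when $\alpha$ is replaced by $\alpha\pm\delta_\chi$, and the numbers $[\Theta^rg]_\alpha$ are bounded. So for $\alpha\equiv0$ and $z=\alpha/(2N)$,
\[
S_\alpha(Q)\ge\psi(\alpha/2)\big(\widehat G(z)-C\eta-CN^{-1/2}\big).
\]
On $\{z\in\Delta\colon\|z-v\|\ge\rho\}$, the function $\widehat G$ is bounded below by a positive constant. We fix $\eta$ so small that $S_\alpha(Q)\ge0$ there for large $N$. If $\|z-v\|<\rho$, then $S_\alpha(Q)\ge-Ce^{-\eta\rho N}$ and $z_0\ge v_0/2$. By \eqref{gain} and Lemma~\ref{lem:dd}(i), $Q+\eps\Theta^ru_0^d$ is SDSOS for some $\eps=O(e^{-\eta\rho N})$. Hence so is $\Theta^r(g+\eps u_0^d)$.
\end{proof}

\subsection{Finite convergence}
The number $\kappa$ depends only on the behavior of the components of $f$ near $y$. Exactness also requires a global condition. For $u\in\Delta$, define
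\[
\mu_\chi(u):=\inf\Big\{\frac{D_\delta(u)}{T_\delta(u)}\colon\delta\equiv\chi,\ T_\delta(u)>0\Big\},\qquad
\Phi:=G_0-\sum_{\chi\in\cX}\mu_\chi G_\chi.
\]
The infimum is finite, as $\delta_\chi$ is admissible. On $\Delta^\circ$ we have $D_\delta/T_\delta=u^{\chi/2}\cosh\langle\delta,w\rangle$, and so
\begin{equation}\label{Phi}
\Phi=u_0^d\Big(f_{[0]}(x)-\gamma_\infty+\sum_{\chi\in\cX}\sigma_\chi f_{[\chi]}(x)\inf_{\delta\equiv\chi}\cosh\langle\delta,\log(x/y)\rangle\Big).
\end{equation}

\begin{theorem}[\textbf{Exactness Theorem}]\label{thm:finite}
Suppose that {\rm(A1)} and {\rm(A2)} hold.
\begin{itemize}
\item[{\rm(i)}] If $\Phi$ or some $G_\chi$, $\chi\in\cX$, takes a negative value on $\Delta$, then $\eps_r\ge e^{-Cr}$ for all large $r$.
\item[{\rm(ii)}] Suppose that $\kappa>0$, that $\Phi>0$ on $\Delta\setminus\{v\}$, and that each $G_\chi$, $\chi\in\cX$, is a monomial times a form positive on $\Delta$. Then $\eps_r=0$ for all large $r$.
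\end{itemize}
\end{theorem}

\begin{proof}
(i) Given $z\in\Delta$ and real numbers $\xi_\chi$ with $\xi_0=1$, define a functional on forms of even degree by
\[
\Lambda_{z,\xi}(X^\chi u^\beta):=\sigma_\chi\xi_\chi z^\beta.
\]
Its values do not change under multiplication by $\Theta$. Moreover, for $\delta\equiv\chi$,
\[
\Lambda_{z,\xi}(u^\beta B_\delta^2)=z^\beta\big(D_\delta(z)-\xi_\chi T_\delta(z)\big),\qquad
\Lambda_{z,\xi}(g)=G_0(z)-\sum_{\chi\in\cX}\xi_\chi G_\chi(z).
\]
Write $\Lambda_z$ for the functional with $\xi_\chi=z^{\chi/2}$ for all $\chi$. Note that $\Lambda_v(g)=0$.

By hypothesis we can choose $z$ and $\xi$ with $\Lambda_{z,\xi}(g)<0$, where $\xi_\chi\le\mu_\chi(z)$ for $\chi\in\cX$ and $\xi_\chi=0$ for the other $\chi\ne0$. Indeed, if $\Phi(z)<0$, take $\xi_\chi=\mu_\chi(z)$. If $G_\chi(z)<0$, take this $\xi_\chi$ very negative. Then $\Lambda_{z,\xi}(u^\beta B_\delta^2)\ge0$ for all $\beta$ and $\delta$. Let $z^i\in\Delta^\circ$ be the point with $w=e_i$. Fix $\lambda>0$ so small that
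\[
\Lambda:=\Lambda_{z,\xi}+\lambda\sum_{i=1}^n\Lambda_{z^i}
\]
still satisfies $\Lambda(g)<0$.

Let $\alpha\ne\beta$ be exponents of degree $N$, and put $\sigma:=\sigma_{\alpha-\beta}$. Then $s^\alpha-\sigma s^\beta$ is a monomial multiple of $B_{\alpha-\beta}$, and $\alpha_i\ne\beta_i$ for some $i\ge1$. So there is a constant $K>1$, independent of $\alpha$, $\beta$ and $N$, with
\[
\Lambda\big((s^\alpha-\sigma s^\beta)^2\big)\ge\lambda\sum_{i=1}^n(z^i/v)^\beta(e^{\alpha_i-\beta_i}-1)^2\ge K^{-N}.
\]
After enlarging $K$, we also have $|\Lambda(s^\tau)|\le K^N$ whenever $|\tau|=2N$.

Put $\eta:=K^{-3N}/2$ and $L:=\Lambda_v+\eta\Lambda$. Let $M$ be the Gram matrix of $\Lambda$ on the pair $(s^\alpha,\sigma s^\beta)$. The Gram matrix of $L$ on this pair is $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)+\eta M$. Its diagonal is positive, and its determinant is
\[
\eta(M_{11}+M_{22}-2M_{12})+\eta^2\det M\ge\eta K^{-N}-2\eta^2K^{2N}=0.
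\]
Hence $L$ is nonnegative on SDSOS forms of degree $2N$. If $\Theta^r(g+\eps u_0^d)$ is SDSOS, then $0\le\eta\Lambda(g)+\eps L(u_0^d)$. Since $0<L(u_0^d)\le C$, this gives $\eps\ge cK^{-3N}$.

(ii) We first construct a continuous splitting $p$ on $\Delta$ with
\begin{equation}\label{goal}
p_\delta\ge0\quad\text{for all }\delta,\qquad R_p\ge c\|u-v\|^2.
\end{equation}
Near $v$, Lemma~\ref{lem:local} provides one. Let $z\ne v$. Since $\Phi(z)>0$, we can choose one $\delta$ in each class $\chi\in\cX$ so that $T_\delta>0$ and $G_0-\sum_\chi G_\chi D_\delta/T_\delta\ge c$ near $z$. There we take $p_\delta=1/T_\delta$ for the chosen vectors, and $p_\delta=0$ otherwise. Conditions \eqref{split} and \eqref{goal} are pointwise convex in $p$. So a finite subcover and a partition of unity give the required splitting.

Next we make it polynomial and positive. Add the $\delta_\chi$ to the family if necessary, and let $0<\eta'\ll\eta\ll1$. For each other $\delta$ in the family, choose a polynomial $p'_\delta$ that is positive on $\Delta$ and within $\eta'$ of $(1-\eta)p_\delta$. Define the polynomials $p'_{\delta_\chi}$ by \eqref{split}. Then
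\[
p'_{\delta_\chi}T_{\delta_\chi}=\eta+(1-\eta)p_{\delta_\chi}T_{\delta_\chi}+O(\eta')>0,
\]
and $p'-p=O(\eta)$ uniformly on $\Delta$. By \eqref{jets} and compactness, $W_\delta\le C\|u-v\|^2$ on $\Delta$. The second line of \eqref{Rp} therefore gives $R_{p'}\ge\frac c2\|u-v\|^2$ for small $\eta$.

Now apply the second part of Lemma~\ref{lem:even} to $R_{p'}$ in the identity
\[
g=R_{p'}+\sum_{\chi\in\cX}\sum_{\delta\equiv\chi}G_\chi p'_\delta B_\delta^2.
\]
The monomial factor of $G_\chi$ is a square in $X$ and can be absorbed into $B_\delta^2$. By Lemma~\ref{lem:polya}, $\Theta^rg$ is SDSOS for large $r$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:rate}(i) and~\ref{thm:finite}(i), finite convergence requires $\kappa\ge0$, $\Phi\ge0$ and $G_\chi\ge0$. Conversely, let $d\ge2$ and let these three conditions hold. For $\lambda>0$, add to $g$ the form
\[
\lambda\Theta^{d-2}\sum_{i=1}^n(u_i-y_i^2u_0)^2+\lambda\sum_{\chi\in\cX}\Theta^{d-|\chi|/2}B_{\delta_\chi}^2.
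\]
This preserves (A1), (A2), $y$ and $\gamma_\infty$. The first sum increases $\kappa$, and increases $\Phi$ away from $v$. The second decreases neither and makes each $G_\chi$ positive on $\Delta$. So the necessary conditions turn into the sufficient ones under an arbitrarily small perturbation.
\end{remark}

\subsection{Illustrative examples}\label{sub:ex}
Let $f=F(x^2)-\langle b,x\rangle$ be a convex polynomial with a positive definite leading form, and let all $b_i>0$. Then (A1) holds, $\widehat f=f$ on $\R^n_+$, and $\gamma_\infty=\min f$. Since $f$ is affine on no line, it is strictly convex. Its minimizer $y$ has positive entries, because $\partial_if=-b_i$ where $x_i=0$. So (A2) holds with $\cX=\{e_1,\dots,e_n\}$. By strict convexity and evenness of $F(x^2)$, every positive $y$ arises from some positive $b$. With $V:=y^2$, we have
\begin{equation}\label{Hconvex}
c_{e_i}=2V_i\,\partial_iF(V),\qquad H=\diag(c_{e_1},\dots,c_{e_n})+4\diag(V)\nabla^2F(V)\diag(V).
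\end{equation}
If $k\in\{\pm1\}^n$ and $\delta\equiv e_i$, then $\langle k,\delta\rangle$ is odd. Hence $\nu_A(e_i)=1/n$ for $A=kk^T/n$, which gives
\begin{equation}\label{test1}
\kappa\le\frac4n\sum_{i,j}k_ik_jV_iV_j\,\partial_i\partial_jF(V).
\end{equation}
For the same reason, when $w$ is a multiple of such a $k$, the infima in \eqref{Phi} are attained at $\delta=e_i$. Since $b_ix_i\cosh w_i=\partial_iF(V)(x_i^2+V_i)$, we get
\begin{equation}\label{test2}
\Phi=u_0^d\,h_F(x^2,V)\qquad\text{whenever }|\log(x_i/y_i)|\text{ does not depend on }i.
\end{equation}

\begin{example}
Let $f=x^6-3x^4+6x^2-bx$ with $b>0$. It is convex, as $f''=30x^4-36x^2+12>0$. Here \eqref{Hconvex} gives $\kappa=24V^2(V-1)$, and $h_F(x^2,V)=(x^2-V)^2(x^2+2V-3)$. All three regimes occur.
\begin{itemize}
\item If $0<y^2<1$, the error has exact order $1/r$.
\item If $1<y^2<3/2$, then $\kappa>0$ and $\Phi<0$ for small $x$. So $e^{-Cr}\le\eps_r\le e^{-cr}$ for large $r$.
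\item If $y^2\ge3/2$, then $f-\min f=h_F(x^2,V)+F'(V)(x-y)^2$ is SDSOS, so $\eps_0=0$.
\end{itemize}
\end{example}

\begin{example}
Let
\[
f=\tfrac12(x_1+x_2)^4+\tfrac12(x_1-x_2)^4-\langle b,x\rangle=x_1^4+6x_1^2x_2^2+x_2^4-\langle b,x\rangle,
\]
with minimizer $y_1\ge y_2>0$. Put $\tau:=V_1^2-6V_1V_2+V_2^2=\operatorname{Re}\,(y_1+\mathrm iy_2)^4$. By \eqref{test1} with $k=(1,-1)$, we have $\kappa\le4\tau$.

Suppose that $\tau>0$. In \eqref{mix}, give weight $1$ to $(1,0)$, weight $\lambda:=(3V_1-V_2)/(3V_1+V_2)$ to $(2,1)$, and weight $1-\lambda$ to $(0,1)$. Since $c_{e_2}=4V_2(3V_1+V_2)$, the resulting matrix is
\[
8\begin{pmatrix}V_1^2&3V_1V_2\\3V_1V_2&V_2^2\end{pmatrix}-4V_2(3V_1-V_2)\begin{pmatrix}4&2\\2&0\end{pmatrix}
=8\begin{pmatrix}\tau+V_2^2&V_2^2\\V_2^2&V_2^2\end{pmatrix}\succ0.
\]
Thus $\kappa>0$. The vectors $(1,0)$ and $(0,1)$ alone would leave an indefinite matrix. On the other hand, at $x=(y_2,y_1)$, formula \eqref{test2} gives $\Phi=-4u_0^2(V_1-V_2)^2<0$.

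We conclude that the error has exact order $1/r$ when $y$ makes an angle less than $\pi/8$ with the diagonal. When $y$ makes an angle less than $\pi/8$ with the axis, the error lies between $e^{-Cr}$ and $e^{-cr}$.
\end{example}

\section{Applications to convex semi-algebraic programs}\label{sect:5}

We return to \eqref{P}, with nonempty compact second-order cone representable sets $\Omega_i$ of convex polynomials of degree at most $2d$. This includes robust constraints, with $\Omega_i$ in the role of the uncertainty set. Consider the SOCP
\begin{equation}\label{Qhat}
\sup\Big\{\gamma\colon\theta^r\Big(\sum_{i=0}^m\varphi_i-\gamma\Big)\text{ is SDSOS},\ \varphi_0\in\Omega_0,\ \varphi_i\in\R_+\Omega_i\ (i\ge1)\Big\}. \tag{$\widehat{\rm Q}_r$}
\end{equation}
Its dual is
\begin{equation}\label{Q}
\inf_L\Big\{\max_{\varphi\in\Omega_0}L(\theta^r\varphi)\colon L(\theta^r)=1,\ \max_{\varphi\in\Omega_i}L(\theta^r\varphi)\le0\ (i\ge1)\Big\}, \tag{${\rm Q}_r$}
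\end{equation}
where $L$ runs over the linear functionals on polynomials of degree at most $2d+2r$ that are nonnegative on squares of binomials. For $r=0$ these are the two relaxations of \cite{YJL}, where the inner maxima are written in dual form.

\begin{theorem}\label{thm:program}
Suppose that \eqref{P} satisfies the Slater condition, and that every $\varphi\in\Omega_0$ has degree $2d\ge2$ and a positive definite leading form.
\begin{itemize}
\item[{\rm(i)}] If no monomial of the data has two or more odd exponents, then $0\le f_*-\sup\eqref{Qhat}=O(r^{-1/2})$.
\item[{\rm(ii)}] Suppose that every $\varphi\in\bigcup_i\Omega_i$ has the form $\ell(x)+F(x^2)$, where $\ell$ is affine and $F$ is a polynomial with
\[
\nabla F\ge0\quad\text{and}\quad\nabla^2F\succeq0\qquad\text{on }\R^n_+.
\]
Suppose that for $\varphi\in\Omega_0$ we have $\partial_iF>0$ for all $i$ and $\nabla^2F\succ0$ on $\R^n_+$. Then, for all large $r$,
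\[
f_*=\max\eqref{Qhat}=\min\eqref{Q},
\]
and $(L(\theta^rx_1),\dots,L(\theta^rx_n))$ solves \eqref{P} for every optimal solution $L$ of \eqref{Q}.
\end{itemize}
\end{theorem}

\begin{proof}
Since $f_0$ is coercive, \eqref{P} has a solution $y$. Evaluation at $y$ shows that $\sup\eqref{Qhat}\le f_*$. As $\Omega_i$ is compact and convex,
\[
\partial f_i(y)=\{\nabla\varphi(y)\colon\varphi\in\Omega_i,\ \varphi(y)=f_i(y)\}.
\]
So the Karush--Kuhn--Tucker conditions give $\varphi_0\in\Omega_0$ and $\varphi_i\in\R_+\Omega_i$ such that the convex polynomial $f:=\sum_{i=0}^m\varphi_i$ has $\nabla f(y)=0$ and $f(y)=f_*$. The part of degree $2d$ of each $\varphi_i$ is convex and even, hence nonnegative. So the leading form of $f$ is positive definite.

(i) A monomial of even degree with at most one odd exponent has none, so $f$ satisfies (A1). Since $f=f_{[0]}+\sum_if_{[e_i]}$, the value $\widehat f(x)$ is the minimum of $f$ over all sign changes of $x$. Thus $\min\widehat f=f_*$, and Theorem~\ref{thm:limit} applies.

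(ii) The hypotheses force $d\ge2$. Write $f=\ell+F(x^2)$ and $a_i:=\partial_iF(y^2)>0$. Then
\[
f-f_*=h_f(x,y)=h_F(x^2,y^2)+\sum_{i=1}^na_i(x_i-y_i)^2.
\]
Let $R(u)$ be the homogenization of $h_F(x^2,y^2)+\frac12\sum_{j\colon y_j=0}a_jx_j^2$, and let $v:=(1,y^2)/\theta(y)$. Since $\nabla^2F\succ0$ on $\R^n_+$, the form $R$ satisfies the growth condition of Lemma~\ref{lem:even} and is positive at all other points of $\Delta$ with $u_0>0$. On the face $u_0=0$ it is the leading form of $F$, which is positive too. By Lemmas~\ref{lem:even} and~\ref{lem:polya},
\begin{equation}\label{cert}
\theta^r\Big(f-f_*-\frac12\sum_{i=1}^na_i(x_i-y_i)^2\Big)\quad\text{is SDSOS for large }r.
\end{equation}
Hence $\max\eqref{Qhat}=f_*$.

Evaluation at $y$, divided by $\theta(y)^r$, is feasible for \eqref{Q} with value $f_*$. By \eqref{cert}, the value of any feasible $L$ is at least
\[
L(\theta^rf)\ge f_*+\frac12\sum_{i=1}^na_iL\big(\theta^r(x_i-y_i)^2\big)\ge f_*.
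\]
So $\min\eqref{Q}=f_*$. For optimal $L$, the nonnegative quadratic $t\mapsto L(\theta^r(x_i-t)^2)$ vanishes at $t=y_i$. Its only minimizer is $L(\theta^rx_i)$, which therefore equals $y_i$.
\end{proof}

\begin{remark}
For $n\ge2$, part (ii) covers the objective $\|x\|_2^4+\|x\|_4^4+\|x-b\|_2^2+\mu\|x\|_1$, which is excluded from the class of \cite{YJL} by Corollary~\ref{cor:sep}. More generally, let $d\ge2$. The conditions in (ii) hold for all polynomials of degree $d$ close to $F(U)=\sum_i(1+U_i+\sum_jU_j)^d$. So the admissible data span a space of dimension $\binom{n+d}d+n$, against $nd+n+1$ for first-order SDSOS-convex polynomials.
\end{remark}

The classes in Theorem~\ref{thm:program}, like that of \cite{YJL}, are closed under adding linear functions. For such classes, restrictions of this kind are needed even without constraints.

\begin{theorem}\label{thm:converse}
Let $f$ be a nonconstant convex polynomial with a positive definite leading form, and put $f^b:=f-\langle b,x\rangle$.
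\begin{itemize}
\item[{\rm(i)}] We have $\lim_r\gamma_r(f^b)=\min f^b$ for all $b\in\R^n$ if and only if no monomial of $f$ has two or more odd exponents.
\item[{\rm(ii)}] Suppose that for each $b$ there is an $r$ with $\gamma_r(f^b)=\min f^b$. Then $f=\ell+F(x^2)$, with $\ell$ affine and $\nabla F\ge0$ on $\R^n_+$. If $\deg f=4$, then also $\nabla^2F\succeq0$.
\item[{\rm(iii)}] If $\gamma_0(f^b)=\min f^b$ for all $b$, then $f$ is separable.
\end{itemize}
\end{theorem}

\begin{proof}
For $y\in\R^n$, put $p:=h_f(\cdot,y)$. This is $f^b-\min f^b$ for $b=\nabla f(y)$.

(i) Sufficiency is Theorem~\ref{thm:program}(i). Conversely, convergence and \eqref{upper} give $\widehat p(y)\ge0=p(y)$. So $p_{[\chi]}(y)\le0$ for all $\chi\ne0$. If $\chi\in\{0,1\}^n$ has at least two nonzero entries, this says that $f_{[\chi]}(y)\le0$ for all $y$. As $f_{[\chi]}$ is odd in some variable, it is zero.

(ii) Let $y$ have no zero entry. For some $r$, the polynomial $\theta^rp$ is a sum of squares of binomials, all of which vanish at $y$. Each of them is a multiple of some $(x/y)^\alpha-(x/y)^\beta$. Hence $p_{[e_i]}\le0$ on the orthant containing $y$. Writing $f_{[e_i]}=x_iK_i(x^2)$, we obtain $y_i(K_i-\partial_if(y))\le0$ on $\R^n_+$. Both signs of $y_i$ are allowed, so $K_i$ is bounded on $\R^n_+$ and hence constant. Together with (i), this gives $f=\ell+F(x^2)$. We may assume $\ell=0$. Then $f$ is convex and even in each variable, so $\nabla F\ge0$ on $\R^n_+$.

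Let $\deg f=4$, and suppose that the constant matrix $\nabla^2F$ is not positive semidefinite. Its quadratic form is then negative at some vector with entries $k_iV_i$, where $k_i=\pm1$ and $V_i>0$. For $y=\sqrt V$, inequality \eqref{test1} gives $\kappa<0$. By Theorem~\ref{thm:rate}(i), no level is exact for $b=\nabla f(y)$, a contradiction.

(iii) By (ii), we may assume $f=F(x^2)$. Fix $i$ and $y$, and define
\[
L(q):=q(y_ie_i)+q(y-y_ie_i)-q(0).
\]
Then $L(x^\alpha)=0$ if $x^\alpha$ involves $x_i$ and another variable, and $L(x^\alpha)=y^\alpha$ otherwise. Thus $L(x^{2\alpha})\ge0$ and $L(x^{\alpha+\beta})^2\le L(x^{2\alpha})L(x^{2\beta})$, so $L$ is nonnegative on SDSOS polynomials. The inequality $L(p)\ge0$ is the right-hand one in
\[
0\le f(y)-f(y-y_ie_i)\le f(y_ie_i)-f(0),
\]
and the left-hand one holds because $\nabla F\ge0$. So the middle polynomial is bounded for fixed $y_i$, and depends on $y_i$ only. Hence $f$ is separable.
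\end{proof}

\section{Conclusions}\label{sect:6}

In this paper, we have shown that first-order SDSOS-convexity forces separability, and so does exactness of the plain SDSOS relaxation under all linear perturbations. Multipliers remove this restriction. Their bounds converge to the minimum of the parity minorant, and the quantities $\kappa$, $\Phi$ and $G_\chi$ decide whether the error is of order $1/r$, exponentially small, or eventually zero. This yields exact SOCP relaxations for nonseparable convex semi-algebraic programs.

We have not settled the cases of equality in these tests, or the exact rate when (A2) fails. Our proofs also give no explicit bound on the level at which exactness begins.

\end{document}
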